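\documentclass[12pt]{article}
\usepackage{natbib,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\tr}{{\rm Trace}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}

\begin{document}

\title{Minimax Uniform Prediction for Functional Linear Regression without Smoothness in the Response Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lian showed that a functional response can be predicted in $L_2$ at the scalar-response rate with no smoothness of the coefficient $\beta(t,s)$ in $t$, by fitting each $t$ separately. We ask what happens when the error is measured uniformly in $t$. Suppose the eigenvalues that govern the scalar problem decay like $j^{-\alpha}$. For H\"older continuous Gaussian noise, the minimax squared uniform error is of order $n^{-\alpha/(\alpha+1)}+n^{1-\alpha}$. Thus the scalar rate survives, with no logarithmic loss, exactly when $\alpha$ is at least the golden ratio. No method that fits each $t$ separately does better than $n^{-(\alpha-1)/\alpha}$. For an arbitrary modulus of continuity of the noise we determine the minimax risk up to constants. When $\alpha$ is at least the golden ratio, the scalar rate is attainable if and only if the integrand in Fernique's continuity criterion remains integrable after being raised to the power $2\alpha/(2\alpha+1)$.

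\noindent\textbf{keywords:} Chaining; Functional response; Minimax convergence rate; Reproducing kernel Hilbert space; Supremum norm.
\end{abstract}

\section{Introduction}

Regression between curves has a well-developed minimax theory, nearly all of it for integrated squared error. One line of work uses functional principal components \citep{cm13,ik18}. Another places the coefficient in a reproducing kernel Hilbert space (RKHS). The latter began with scalar responses \citep{yc10,cy12}. It was extended to functional responses by \cite{lian}, \cite{sun18} and \cite{dt21}, and to discretely sampled curves by \cite{yy26}.

Our starting point is the treatment in \cite{lian} of the model
\begin{equation}\label{eq:model}
Y(t)=\int_0^1\beta(t,s)X(s)\,ds+\epsilon(t),\qquad t\in[0,1],
\end{equation}
where $X$ is centered with covariance operator $\Gamma$, and each slice $\beta(t,\cdot)$ lies in an RKHS $H_K$. No smoothness in $t$ is assumed there. As in \cite{cm13}, the responses are not regularized, and the fit at time $t$ uses them only through $Y_1(t),\ldots,Y_n(t)$. Nevertheless, if the eigenvalues of $T=K^{1/2}\Gamma K^{1/2}$ satisfy $s_j\asymp j^{-\alpha}$, the integrated prediction error has order $n^{-\alpha/(\alpha+1)}$, the minimax rate for a scalar response.

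Can one still dispense with smoothness in $t$, and still fit each $t$ separately, if the predicted curve must be accurate at every $t$? We study the risk
\begin{equation}\label{eq:risk0}
E\sup_{t}\Big|\hat Y(t)-\int_0^1\beta(t,s)X^*(s)\,ds\Big|^2
\quad\mbox{under}\quad \sup_t\|\beta(t,\cdot)\|_{H_K}\le1,
\end{equation}
where $X^*$ is a new covariate. The worst $t$ may depend on $X^*$, so the problem does not reduce to a family of scalar regressions. The answer has three parts.
\begin{itemize}
\item[(i)] For every nonzero H\"older continuous Gaussian noise, the minimax rate is $n^{-\alpha/(\alpha+1)}+n^{1-\alpha}$. It is attained by ridge regression with a penalty that \emph{decreases} at fine scales in $t$.
\item[(ii)] The best rate among methods that fit each $t$ separately, linear or not, is $n^{-(\alpha-1)/\alpha}$. This is polynomially slower for every $\alpha>1$.
\item[(iii)] For noise with a general modulus of continuity $\rho$, an explicit balance condition gives the minimax risk, up to constants free of $n$ and $\rho$. In particular, the scalar rate is attainable if and only if
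\[
\alpha\ge\frac{1+\sqrt5}{2}\qquad\mbox{and}\qquad
\int_0^1\Big(\frac{\rho(h)}{\sqrt{\log(2/h)}}\Big)^{2\alpha/(2\alpha+1)}\frac{dh}{h}<\infty .
\]
\end{itemize}

To our knowledge, the minimax problem (\ref{eq:risk0}) has not been studied. \cite{dt21} develop sup-norm inference in (\ref{eq:model}), but they assume Sobolev smoothness in both arguments and their minimax theorem concerns integrated error. \cite{pps20} bound the risk of least squares uniformly over infinitely many responses, with the supremum outside the expectation over the new covariate. Regression between Hilbert spaces is studied by \cite{mms22} and \cite{ys24}; the latter give rates for bounded operators that need not be Hilbert--Schmidt. Regularization that varies with the output scale appears in \cite{jin23} and \cite{cs26}, for Sobolev Hilbert--Schmidt loss and Sobolev operator-norm loss respectively. Two further ideas are borrowed for (iii). Minimizing a multiscale norm of the residuals goes back to \cite{nem85}. Using uniform convexity to improve a chaining bound is the mechanism of Talagrand's ellipsoid theorem \citep{tal14,vh18}.

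Section 2 presents the estimators and the upper and lower bounds. Section 3 evaluates the rates in examples, and Section 4 discusses what remains open. The proofs are collected in the Appendix.

We write $\|\cdot\|$ for the norm of $L_2=L_2[0,1]$, $|\cdot|$ for the Euclidean norm, and $^\top$ for the adjoint. Inequalities between operators refer to quadratic forms. A random variable $\xi$ is $v$-subgaussian if $Ee^{x\xi}\le e^{x^2v^2/2}$ for all real $x$. Any $M$ such variables satisfy $E\max_i\xi_i^2\le Cv^2\log(2M)$.

\section{Methodology and Convergence Rates}

Let $K$ be a continuous reproducing kernel whose integral operator is injective, so that $K^{1/2}$ is an isometry from $L_2$ onto $H_K$. Put $Z=K^{1/2}X$ and $\beta(t,\cdot)=K^{1/2}f_t$. The model becomes
\[
Y(t)=\langle f_t,Z\rangle+\epsilon(t),\qquad T=E(Z\otimes Z)=\sum_{j\ge1}s_j\,e_j\otimes e_j,
\]
where $s_1\ge s_2\ge\cdots>0$ are summable. Throughout, $\epsilon$ is independent of $X$ and has continuous paths.

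Let $\calF$ be the set of continuous maps $t\mapsto f_t$ from $[0,1]$ into the unit ball of $L_2$. No modulus of continuity is imposed on $f$. A \emph{predictor} $\hat Y(t)$ is any measurable function of $t$, the i.i.d.\ sample $(X_i,Y_i)_{i\le n}$, and an independent copy $X^*$ of $X$. Its risk is
\[
R(\hat Y)=\sup_{f\in\calF}E\sup_t|\hat Y(t)-\langle f_t,Z^*\rangle|^2 .
\]
Measurability of the supremum will not matter, since our predictors are continuous in $t$ and our lower bounds use finitely many $t$ at a time. The following assumptions are used where indicated.

\begin{itemize}
\item[(B1)] For every $g\in L_2$, $\langle g,Z\rangle$ is $c_X\|T^{1/2}g\|$-subgaussian.
\item[(B2)] $\epsilon(0)$ is $1$-subgaussian and $\epsilon(t)-\epsilon(u)$ is $\rho(|t-u|)$-subgaussian. Here $\rho$ is continuous, concave and nondecreasing, with $\rho(0)=0$, $\rho(1)=1$ and $I_1(\rho)<\infty$, where
\[
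I_p(\rho)=\int_0^1\Big(\frac{\rho(h)}{\sqrt{\log(2/h)}}\Big)^{p}\frac{dh}{h}.
\]
\item[(B3)] $c_s^{-1}j^{-\alpha}\le s_j\le c_sj^{-\alpha}$ for all $j$, with $\alpha>1$.
\end{itemize}

Assumption (B1) holds for every Gaussian $X$. It is stronger than the fourth-moment condition of \cite{lian}. The condition $I_1(\rho)<\infty$ is the classical criterion for sample continuity \citep{fer75}. The unit radius and unit noise level can be arranged by rescaling $K$ and $Y$. No alignment of $K$ and $\Gamma$ is required.

\subsection{H\"older continuous noise}

Define $S:L_2\to\mathbb R^n$ by $Sg=(\langle g,Z_i\rangle)_{i\le n}$. Stacking the observations gives $\bY(t)=Sf_t+\beps(t)$. Put $T_n=S^\top S/n$ and $\Sigma=SS^\top$, so that $\Sigma_{ij}=\langle X_i,KX_j\rangle$. The predictor of \cite{lian} is
\[
w_\lambda^\top\bY(t),\qquad w_\lambda=(\Sigma+n\lambda I)^{-1}SZ^* .
\]
Let $N(\lambda)=\sum_js_j/(s_j+\lambda)$. We use the following standard comparison of $T_n$ with $T$.

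\begin{prp}\label{prp:design}
Under (B1) there is $c_0\in(0,1)$, depending only on $c_X$, with the following property. If $N(\mu)\le c_0n$, then with probability at least $1-3e^{-c_0n}$,
\begin{equation}\label{eq:good}
\tfrac12(T+\lambda I)\le T_n+\lambda I\le\tfrac32(T+\lambda I)\quad\mbox{for all }\lambda\ge\mu .
\end{equation}
\end{prp}

A difference of $Y$ over a short interval carries little noise, but it may carry a signal of full size. It should therefore be penalized less than $Y$ itself. Let $Q_k$ denote piecewise linear interpolation at the multiples of $2^{-k}$, and let $Q_{-1}=0$. With $J=\lfloor n^{1/3}\rfloor$ and $\lambda_k=\mu+\lambda(k+1)^{-4}$, consider
\begin{equation}\label{eq:multi}
\sum_{k=0}^{J}w_{\lambda_k}^\top(Q_k-Q_{k-1})\bY(t)+w_\mu^\top(I-Q_J)\bY(t).
\end{equation}
Let $\hat Y_{\lambda,\mu}(t)$ be (\ref{eq:multi}) clipped to the interval $[-\|Z^*\|,\|Z^*\|]$, which contains the target.

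\begin{thm}\label{thm:upper}
Assume (B1), and (B2) with $\rho(h)=h^\nu$ for some $0<\nu\le1$. If $\lambda>0$ and $N(\mu)\le c_0n$, then
\[
R(\hat Y_{\lambda,\mu})\le C\Big(\lambda+\frac{1+N(\lambda)}{n}+n\mu\Big),
\]
where $C$ depends only on $c_X$, $\nu$ and $\tr(T)$.
\end{thm}

The predictor does not use $\nu$. Since $N(\mu)\le m+\mu^{-1}\sum_{j>m}s_j$ for every $m$, for $n\ge2/c_0$ we may take $m=\lfloor c_0n/2\rfloor$ and $\mu=m^{-1}\sum_{j>m}s_j$. The last term in the bound is then of order $\sum_{j>m}s_j$. Such a tail sum is unavoidable, whatever the distribution of $X$.

\begin{thm}\label{thm:lower}
Let $\epsilon$ be any centered Gaussian process with $\sigma^2=\max_tE\epsilon(t)^2>0$. There is an absolute constant $c>0$ such that every predictor satisfies
\[
R(\hat Y)\ge c\Big\{\max_{m\ge1}\min\Big(s_m,\frac{\sigma^2m}{n}\Big)+\sum_{j>n}s_j\Big\}.
\]
\end{thm}

The first term is the scalar rate. The second is present even without noise. It arises because, for some $t$, $f_t$ may point along the part of $Z^*$ orthogonal to the training covariates.

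Call a predictor \emph{pointwise} if $\hat Y(t)$ is a function of $t$, $X_1,\ldots,X_n,X^*$ and $\bY(t)$ only. With deterministic tuning parameters, the predictors of \cite{cm13} and \cite{lian} are pointwise.

\begin{thm}\label{thm:pointwise}
In the setting of Theorem \ref{thm:lower}, every pointwise predictor satisfies
\[
R(\hat Y)\ge c\sum_j\min(s_j,\sigma^2/n).
\]
Under the assumptions of Theorem \ref{thm:upper} and for large $n$, the clipped version of $w_{1/n}^\top\bY(t)$ has risk at most $C\sum_j\min(s_j,1/n)$.
\end{thm}

Under (B3) we have $N(\lambda)\le C\lambda^{-1/\alpha}$. Taking $\lambda=n^{-\alpha/(\alpha+1)}$, and $\mu$ a large multiple of $n^{-\alpha}$, gives the following.

\begin{cor}\label{cor:holder}
Assume (B1) and (B3). Let $\epsilon$ be a nonzero Gaussian process satisfying (B2) with $\rho(h)=h^\nu$. Then
\[
\inf_{\hat Y}R(\hat Y)\asymp n^{-\alpha/(\alpha+1)}+n^{1-\alpha},
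\qquad
\inf_{\hat Y\ {\rm pointwise}}R(\hat Y)\asymp n^{-(\alpha-1)/\alpha}.
\]
\end{cor}

\begin{rmk}
These are worst-case statements, and the least favorable coefficients oscillate rapidly in $t$. Suppose instead that $t\mapsto f_t$ obeys a fixed H\"older condition. Then $\sup_t\|(Q_k-Q_{k-1})f_t\|$ decays geometrically. The proof of Theorem \ref{thm:upper}, run over all levels with a common penalty, then shows that the clipped predictor of \cite{lian} attains the scalar rate.
\end{rmk}

\subsection{General modulus of continuity}

Assume (B3) from now on. Let $\calM_n(\rho)=\inf_{\hat Y}\sup_\epsilon R(\hat Y)$, where the supremum is over all noise distributions satisfying (B2). For $k\ge0$ define
\[
h_k=2^{1-2^k},\quad \delta_k=\rho(h_k),\quad \gamma_k=\sum_{i\ge k}2^{i/2}\delta_i,\quad
\theta=\frac{\alpha}{\alpha+1},\quad \kappa=\frac{2}{1+\theta}.
\]
Splitting the integral at the points $h_k$ shows that, for $0<p\le1$,
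\begin{equation}\label{eq:test}
I_p(\rho)<\infty\quad\Longleftrightarrow\quad\sum_k2^{k(1-p/2)}\delta_k^p<\infty .
\end{equation}
In particular $\gamma_0<\infty$. Put $a_k=2^{k/2}(\delta_k/\sqrt n)^\theta$ and
\[
A_L=\Big(\sum_{0\le k<L}a_k^\kappa\Big)^{1/\kappa},\qquad
G_L=\frac{2^{L/2}\gamma_L}{\sqrt n},\qquad U_L=2^{-L(\alpha-1)/2}.
\]
Here $A_L$ combines the scalar errors at the first $L$ scales of time, $G_L$ measures the noise at finer scales, and $U_L^2\asymp\sum_{j>2^L}s_j$. Let $L_n$ be the largest integer $L\ge0$ with
\begin{equation}\label{eq:balance}
A_L+G_L\le U_L,
\end{equation}
and let $L_n=0$ if there is none. It is finite, since $A_L\ge a_0>0$ for $L\ge1$.

The estimator for this setting is nonlinear. Order an eigenbasis of $\Sigma$ by decreasing eigenvalues. Let $\Pi_m$ be the projection onto its first $m$ vectors, with $\Pi_m=I$ for $m\ge n$. Let $\calG_l$ be the grid of multiples of $h_l$ in $[0,1]$. These grids are nested, and $\calG_l$ has at most $2^{2^l}$ points. For continuous $r:[0,1]\to\mathbb R^n$ set
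\[
\tn{r}=\sup_{l\ge0}\,2^{-l/2}\max\Big\{|\Pi_{2^l}r(0)|,\ \max_{t\ne u\in\calG_l}\frac{|\Pi_{2^l}(r(t)-r(u))|}{\rho(|t-u|)}\Big\}.
\]
Thus the leading $m$ principal directions are inspected at about $2^m$ time points. Define
\begin{equation}\label{eq:est}
\hat f\in\arg\min_{f\in\calF}\tn{\bY-Sf},\qquad \hat Y(t)=\langle\hat f_t,Z^*\rangle .
\end{equation}
This convex problem involves $\rho$, but neither $\alpha$ nor $\Gamma$.

\begin{thm}\label{thm:main}
Under (B1) and (B3), for every $n\ge1$ and every $\rho$ as in (B2),
\[
c\,\min(n,2^{L_n})^{1-\alpha}\le\calM_n(\rho)\le C\,\min(n,2^{L_n})^{1-\alpha},
\]
where $c,C>0$ depend only on $\alpha$, $c_s$ and $c_X$. The upper bound is attained by (\ref{eq:est}). The lower bound holds for a Gaussian noise depending on $n$ and $\rho$, even when the distributions of $X$ and $\epsilon$ are known.
\end{thm}

Because no logarithmic factor is lost, we can say exactly when uniform prediction is as easy as scalar prediction.

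\begin{cor}\label{cor:test}
Assume (B1) and (B3). Then $A_{L_n}\le U_{L_n}\le CA_\infty$, with $C$ depending only on $\alpha$. For fixed $\rho$, we have $\calM_n(\rho)=O(n^{-\alpha/(\alpha+1)})$ if and only if
\[
\alpha\ge(1+\sqrt5)/2\qquad\mbox{and}\qquad I_{2\alpha/(2\alpha+1)}(\rho)<\infty .
\]
\end{cor}

\section{Examples}

We take $X$ Gaussian in this section.

\textbf{Brownian noise.} Corollary \ref{cor:holder} applies to Brownian motion, and after rescaling also to fractional Brownian motion and Ornstein--Uhlenbeck noise. For $\alpha=2$, the integrated and uniform minimax rates are both $n^{-2/3}$, while the best pointwise predictor has uniform risk $n^{-1/2}$. For $\alpha=3/2$, the three rates are $n^{-3/5}$, $n^{-1/2}$ and $n^{-1/3}$. If instead $s_j\asymp e^{-j}$, Theorems \ref{thm:upper}--\ref{thm:pointwise} give the uniform rate $(\log n)/n$, and pointwise fitting attains it.

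\textbf{Logarithmic modulus.} Let $\rho(h)=\{1+\log(1/h)/(1+a)\}^{-a}$ with $a>1/2$, and put $a^*=(\alpha+1)/(2\alpha)$. Then $\delta_k\asymp2^{-ak}$ and $G_L/U_L\asymp n^{-1/2}2^{L(\alpha+1-2a)/2}$. For $L\ge1$, we have $A_L/U_L\asymp(G_L/U_L)^\theta$ if $a<a^*$, $A_L\asymp n^{-\theta/2}L^{1/\kappa}$ if $a=a^*$, and $A_L\asymp n^{-\theta/2}$ if $a>a^*$. Solving (\ref{eq:balance}) gives
\[
\calM_n(\rho)\asymp n^{1-\alpha}+
\begin{cases}
n^{-\alpha/(\alpha+1)},&a>a^*,\\
n^{-\alpha/(\alpha+1)}(\log n)^{(2\alpha+1)/(\alpha+1)},&a=a^*,\\
n^{-(\alpha-1)/(\alpha+1-2a)},&1/2<a<a^*.
\end{cases}
\]
As $a$ decreases to $1/2$, the boundary of Fernique's criterion, the exponent approaches that of pointwise fitting.

\textbf{Short correlation length.} Let $\rho(h)=\min(1,h/h_*)$, where $b=\log(1/h_*)$ lies in $[1,n^{1/(\alpha+1)}]$. Then $A_L^2\asymp n^{-\theta}\min(2^L,b)$ for $1\le L\le\infty$. If $2^{L_n}>b$, Corollary \ref{cor:test} gives $U_{L_n}^2\asymp n^{-\theta}b$. If $2^{L_n}\le b$, the upper bound is unchanged, and $U_{L_n}^2\ge b^{1-\alpha}\ge n^{-\theta}b$. Hence, uniformly in $h_*$,
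\[
\calM_n(\rho)\asymp n^{-\alpha/(\alpha+1)}\log(1/h_*)+n^{1-\alpha}.
\]

\section{Conclusion}

The two features of the RKHS approach in \cite{lian} fare differently under uniform loss. Smoothness of $\beta$ in $t$ remains unnecessary for the scalar rate, exactly under the conditions of Corollary \ref{cor:test}. Fitting each $t$ separately is no longer optimal. Regularity of the noise takes over the role that regularity of the coefficient usually plays, and it can be exploited only by comparing responses at different times.

Several questions remain. Outside the H\"older case, our lower bound concerns the class (B2), and a particular noise in that class may allow a faster rate. Theorem \ref{thm:main} assumes polynomial eigenvalue decay and a known $\rho$. We have also assumed fully observed curves, and have not studied data-driven tuning or the computation of (\ref{eq:est}).

\section*{Appendix: Proofs}

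Constants $c,C$ may change from line to line. The \emph{design} means $(X_1,\ldots,X_n,X^*)$, and $E^*$ is expectation over $X^*$. We use the operator Jensen inequality $E(V^{-1})\ge(EV)^{-1}$ for random $V\ge I$. It follows from $\langle z,V^{-1}z\rangle=\sup_g\{2\langle g,z\rangle-\langle g,Vg\rangle\}$.\\

\noindent\textbf{Proof of Proposition \ref{prp:design}.}
We may assume $c_0n\ge1$. Theorem 9 of \cite{kl17} gives the following bound. Let a random element of a Hilbert space have trace-class covariance $V$ and be subgaussian in the sense of (B1). For $x\ge1$, with probability at least $1-e^{-x}$, its sample covariance $V_n$ satisfies
\[
\|V_n-V\|_{op}\le C\|V\|_{op}\max\Big\{\sqrt{\frac dn},\frac dn,\sqrt{\frac xn},\frac xn\Big\},\qquad d=\frac{\tr(V)}{\|V\|_{op}}.
\]
Apply this to $(T+\mu I)^{-1/2}Z$ with $x=c_0n$. Here $\|V\|_{op}\le1$ and $\tr(V)=N(\mu)\le c_0n$. The bound is at most $C\sqrt{c_0}$, which is at most $1/2$ for small $c_0$. Thus $\pm(T_n-T)\le(T+\mu I)/2$, which implies (\ref{eq:good}). \hfill$\Box$\\

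\noindent\textbf{Proof of Theorem \ref{thm:upper}.}
Clipping never increases the error, and it bounds the error by $2\|Z^*\|$. So the failure of (\ref{eq:good}) contributes at most $12\,\tr(T)e^{-c_0n}\le C/n$. Fix $X_1,\ldots,X_n$ satisfying (\ref{eq:good}), and consider the unclipped predictor.

For $x\ge\mu$ put $B_x=x(T_n+xI)^{-1}$. Since $w_x=n^{-1}S(T_n+xI)^{-1}Z^*$,
\[
w_x^\top Sg-\langle g,Z^*\rangle=-\langle B_xg,Z^*\rangle .
\]
From (\ref{eq:good}) we have $T\le2(T_n+xI)$ and $\tr\{T(T_n+xI)^{-1}\}\le2N(x)$. Therefore
\begin{equation}\label{eq:ridge}
\|T^{1/2}B_x\|_{op}^2\le2x,\qquad E^*\|B_xZ^*\|^2\le2xN(x),\qquad E^*|w_x|^2\le\frac{2N(x)}{n}.
\end{equation}
Decompose $f$ and $\beps$ in the same way as $\bY$ in (\ref{eq:multi}). We bound the root mean square of the supremum of each resulting error term, and then add the bounds.

The bias at level $k\le J$ is $-\langle B_{\lambda_k}(Q_k-Q_{k-1})f_t,Z^*\rangle$, where $\|(Q_k-Q_{k-1})f_t\|\le2$. It is piecewise linear with $2^k+1$ knots, and it is $C\sqrt{\lambda_k}$-subgaussian at each knot. These terms contribute at most
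\[
C\sum_{k\le J}\sqrt{(k+1)\lambda_k}\le C\sqrt\lambda+C(J+1)^{3/2}\sqrt\mu\le C\sqrt\lambda+C\sqrt{n\mu}.
\]
The bias of the last term in (\ref{eq:multi}) is at most $2\|B_\mu Z^*\|$ for all $t$. It contributes at most $C\sqrt{\mu N(\mu)}\le C\sqrt{n\mu}$.

For fixed $w\in\mathbb R^n$, the process $w^\top(Q_k-Q_{k-1})\beps$ is piecewise linear. By (B2) it is $2^{1-k\nu}|w|$-subgaussian at each knot. Also $N(\lambda_k)\le(k+1)^4N(\lambda)$, and $(I-Q_J)\beps=\sum_{k>J}(Q_k-Q_{k-1})\beps$ by continuity. By (\ref{eq:ridge}), the noise contributes at most
\[
C\sum_{k\le J}(k+1)^{5/2}2^{-k\nu}\sqrt{\frac{N(\lambda)}n}+C\sum_{k>J}\sqrt{k+1}\,2^{-k\nu}\le C\sqrt{\frac{1+N(\lambda)}n}.
\]
Adding the three contributions and squaring proves the theorem. \hfill$\Box$\\

\noindent\textbf{Proof of Theorem \ref{thm:lower}.}
Choose $t_0$ with $E\epsilon(t_0)^2=\sigma^2$ and put $\psi(t)=E[\epsilon(t)\epsilon(t_0)]/\sigma^2$. This function is continuous and $|\psi|\le1$. Consider $f_t=\psi(t)g$. The process $Y-\psi Y(t_0)$ is independent of $(X,Y(t_0))$, and its law does not depend on $g$. Hence the Kullback--Leibler divergence between the samples under $g$ and $g'$ is $n\|T^{1/2}(g-g')\|^2/(2\sigma^2)$. Take
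\[
g=\eta\sum_{j\le m}\omega_js_j^{-1/2}e_j,\qquad\omega\in\{-1,1\}^m,\qquad\eta^2=\min\Big(\frac{s_m}m,\frac{\sigma^2}{4n}\Big).
\]
Then $\|g\|\le1$. Sign vectors differing in one coordinate have divergence at most $1/2$, and so total variation distance at most $1/2$. The scores $\zeta_j^*=s_j^{-1/2}\langle Z^*,e_j\rangle$ are orthonormal, so Bessel's inequality gives
\[
E^*|\hat Y(t_0)-\langle g,Z^*\rangle|^2\ge\sum_{j\le m}\big(E^*[\hat Y(t_0)\zeta_j^*]-\eta\omega_j\big)^2 .
\]
Under uniform $\omega$, any guess of $\omega_j$ errs with probability at least $1/4$. This is Assouad's argument \citep{tsy09}, and it yields $R(\hat Y)\ge m\eta^2/4$.

For the tail sum, fix $d>n$ and let $V_d={\rm span}(e_1,\ldots,e_d)$. At points $0=t_1<\cdots<t_M=1$, draw $f_{t_i}$ independently and uniformly from the unit ball of $V_d$, and interpolate linearly. Condition on the design, and let $P$ be the projection onto $V_d\cap\ker S$. The reflection $f\mapsto(I-2P)f$ preserves both the prior and the data. Averaging the losses at $f$ and at its reflection gives
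\[
R(\hat Y)\ge E\max_{i\le M}\langle Pf_{t_i},Z^*\rangle^2 .
\]
As $M\to\infty$, the right side tends to $E\|PZ^*\|^2=E\,\tr(PT)$. The range of $P$ is a subspace of $V_d$ of dimension at least $d-n$, so $\tr(PT)\ge s_{n+1}+\cdots+s_d$. Let $d\to\infty$. \hfill$\Box$\\

\noindent\textbf{Proof of Theorem \ref{thm:pointwise}.}
Let $\pi$ be a probability measure on a countable dense subset of the unit ball of $L_2$ containing $0$, with positive mass at each point. Choose distinct $t_1,\ldots,t_M$ with $E\epsilon(t_i)^2\ge\sigma^2/4$. Draw the $f_{t_i}$ independently from $\pi$. Extend $f$ linearly between these points and constantly outside them.

Condition on the design and put
\[
\omega^2=\langle Z^*,(I+4nT_n/\sigma^2)^{-1}Z^*\rangle=\sup\{\langle g,Z^*\rangle^2:\|g\|^2+4|Sg|^2/\sigma^2\le1\}.
\]
By density, there is an atom $g$ of $\pi$ with $|Sg|\le\sigma/2$ and $\langle g,Z^*\rangle\ge\omega/2$. Write $\hat Y(t_i)=\Phi_i(\bY(t_i))$. Call $i$ \emph{bad} if
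\[
|\Phi_i(\beps(t_i))|\ge\omega/4\quad\mbox{or}\quad|\Phi_i(Sg+\beps(t_i))-\langle g,Z^*\rangle|\ge\omega/4 .
\]
The laws of $\beps(t_i)$ and $Sg+\beps(t_i)$ are within total variation distance $1/2$. So the probabilities of these two events sum to at least $1/2$, and each $i$ is bad with probability at least $1/4$. Whatever the dependence among the indices, at least $M/8$ of them are bad with probability at least $1/8$.

The set of bad indices is independent of $f$. At each bad index, one of the values $f_{t_i}=0$ and $f_{t_i}=g$ produces an error of at least $\omega/4$. The conditional Bayes risk is therefore at least
\[
\frac{\omega^2}{128}\Big[1-\big(1-\min\{\pi(0),\pi(g)\}\big)^{M/8}\Big].
\]
Let $M\to\infty$, and apply Fatou's lemma and then Jensen's inequality:
\[
128\,R(\hat Y)\ge E\omega^2\ge\sum_j\frac{s_j}{1+4ns_j/\sigma^2}\ge\frac15\sum_j\min(s_j,\sigma^2/n).
\]

For the upper bound, note that $N(1/n)/n\le\sum_j\min(s_j,1/n)\to0$. So Proposition \ref{prp:design} applies with $\mu=1/n$ for large $n$. The bias is at most $\|B_\mu Z^*\|$. Treat the noise as in the proof of Theorem \ref{thm:upper}, with $w_\mu$ at every level. By (\ref{eq:ridge}), the risk is at most $CN(1/n)/n+Ce^{-c_0n}$, which has the required order. \hfill$\Box$\\

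\noindent\textbf{Proof of Theorem \ref{thm:main}, upper bound.}

\emph{Step 1: the residual norm.} Condition on $X_1,\ldots,X_n$. At level $l$, the maximum defining $\tn{\beps}$ has at most $4^{2^l}$ terms. The unit sphere of the range of $\Pi_{2^l}$ has a $1/2$-net with at most $5^{2^l}$ points. By (B2) and a union bound,
\[
P(\tn{\beps}>2x)\le\sum_{l\ge0}(20e^{-x^2/2})^{2^l}.
\]
Thus $\Xi=1+\tn{\beps}$ satisfies $E(\Xi^2\mid X_1,\ldots,X_n)\le C$.

A \emph{$k$-cell} is a closed interval between consecutive points of $\calG_k$. We claim that for continuous $r$, all $m\ge1$, and $t,u$ in the same $k$-cell,
\begin{equation}\label{eq:incr}
|\Pi_mr(0)|\le\sqrt{2m}\,\tn r,\qquad|\Pi_m(r(t)-r(u))|\le C\tn r\,(\delta_k\sqrt m+\gamma_k).
\end{equation}
The first inequality is immediate. For the second, let $l$ be the least integer with $l\ge k$ and $2^l\ge m$. Let $t_i$ and $u_i$ be the largest points of $\calG_i$ not exceeding $t$ and $u$. Then
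\[
|\Pi_m(r(t_l)-r(u_l))|\le\tn r\,2^{l/2}\delta_k\le\tn r\,(\delta_k\sqrt{2m}+\gamma_k).
\]
Summing along $t_l,t_{l+1},\ldots$ gives
\[
|\Pi_m(r(t)-r(t_l))|\le\tn r\sum_{i\ge l}2^{(i+1)/2}\delta_i\le\sqrt2\,\tn r\,\gamma_k.
\]
The same holds for $u$, which proves (\ref{eq:incr}).

In (\ref{eq:est}) we may restrict $f$ to take values in ${\rm span}(Z_1,\ldots,Z_n)$, on which $S$ is injective. The criterion is lower semicontinuous, and by (\ref{eq:incr}) with $m=n$ its sublevel sets are equicontinuous. A minimizer therefore exists by the Arzel\`a--Ascoli theorem, and we take a measurable selection. The error $D=\hat f-f$ satisfies
\begin{equation}\label{eq:D}
\sup_t\|D_t\|\le2,\qquad\tn{SD}\le2\Xi .
\end{equation}

\emph{Step 2: reductions.} Let $L=\min(L_n,\lfloor\log_2n\rfloor)$. We must bound the risk by $CU_L^2$. The risk is always at most $4\,\tr(T)$, so assume $L\ge1$. Then (\ref{eq:balance}) holds at $\ell=L_n$. For $i<\ell$, the inequality $a_i\le U_\ell$ rearranges to $2^i\delta_i/\sqrt n\le U_\ell(U_\ell/U_i)^{1/\alpha}$, and these bounds form a geometric sequence. Hence
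\begin{equation}\label{eq:sumG}
A_L+\sum_{k\le L}G_k\le A_\ell+CG_\ell+C\sum_{i<\ell}\frac{2^i\delta_i}{\sqrt n}\le CU_\ell\le CU_L .
\end{equation}

Apply Proposition \ref{prp:design} with $\mu=Cn^{-\alpha}$. The failure of (\ref{eq:good}) contributes at most $Ce^{-c_0n}\le CU_L^2$, so assume (\ref{eq:good}). Then $T\le2T_n+\mu I$, and the eigenvalues of $T_n$ satisfy $\hat s_j\le(3s_j+\mu)/2$. Also $|Sg|^2\le|\Pi_mSg|^2+n\hat s_{m+1}\|g\|^2$. It follows that for all $g\in L_2$ and $m\ge1$,
\begin{equation}\label{eq:transfer}
\|T^{1/2}g\|\le C\big\{n^{-1/2}|\Pi_mSg|+(m^{-\alpha/2}+n^{-\alpha/2})\|g\|\big\}.
\end{equation}

\emph{Step 3: chaining along Chebyshev centers.} For a nonempty compact $V\subset L_2$, let $\phi_V(x)=\max_{y\in V}\|y-x\|^2$. The function $\phi_V(x)-\|x\|^2$ is convex. So $\phi_V$ has a unique minimizer $c_V$, and
\[
\phi_V(x)\ge\phi_V(c_V)+\|x-c_V\|^2\quad\mbox{for all }x.
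\]
Projection onto the closed convex hull of $V$ does not increase $\phi_V$, so $c_V$ lies in that hull. If $V'\subset V$, then $\phi_{V'}(c_V)\le\phi_V(c_V)$, and therefore
\begin{equation}\label{eq:cheb}
\|c_{V'}-c_V\|^2\le\phi_V(c_V)-\phi_{V'}(c_{V'}).
\end{equation}

For each $t$, choose nested $k$-cells containing $t$, for $0\le k\le L$. Let $c^{(k)}(t)$ be the center of the image under $D$ of the $k$-cell. Put $\Delta_0=c^{(0)}$ and $\Delta_k=c^{(k)}-c^{(k-1)}$. Telescoping (\ref{eq:cheb}), and using $\phi_V(0)\le4$ for $V=D([0,1])$, we obtain
\begin{equation}\label{eq:square}
\sum_{k=0}^L\|\Delta_k(t)\|^2\le4\quad\mbox{for every }t .
\end{equation}

Let $k'=\max(k-1,0)$. By (\ref{eq:incr}), (\ref{eq:D}) and the convex hull property,
\[
|\Pi_mS\Delta_k|\le C\Xi(\delta_{k'}\sqrt m+\gamma_{k'})\quad\mbox{for all }m\ge1.
\]
For $v>0$ and $x\ge0$, the choice $m=1+\lfloor(x/v)^{2/(\alpha+1)}\rfloor$ gives $v\sqrt m+xm^{-\alpha/2}\le2v^\theta x^{1-\theta}+v$. Use this in (\ref{eq:transfer}) with $v=\delta_{k'}/\sqrt n$ and $x=\|\Delta_k\|$. Since $\delta_{k'}\le\gamma_{k'}$,
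\[
2^{k/2}\|T^{1/2}\Delta_k\|\le C\Xi\big\{a_{k'}\|\Delta_k\|^{1-\theta}+G_{k'}+2^{k/2}n^{-\alpha/2}\big\}.
\]
Now $1/\kappa+(1-\theta)/2=1$. H\"older's inequality, (\ref{eq:square}), (\ref{eq:sumG}) and $2^L\le n$ give
\[
\sup_t\sum_{k=0}^L2^{k/2}\|T^{1/2}\Delta_k(t)\|\le C\Xi U_L .
\]

The function $\Delta_k$ takes at most $2^{2^k}$ values, and they do not depend on $Z^*$. By (B1) and a union bound, the variable
\[
\Xi^*=\max_{k\le L}\max_t\frac{|\langle\Delta_k(t),Z^*\rangle|}{2^{k/2}\|T^{1/2}\Delta_k(t)\|}\qquad(0/0=0)
\]
satisfies $E^*(\Xi^*)^2\le C$. Consequently $E^*\sup_t\langle c^{(L)}(t),Z^*\rangle^2\le C\Xi^2U_L^2$.

\emph{Step 4: the remainder.} Let $g_t=D_t-c^{(L)}(t)$, so that $\|g_t\|\le4$. Put $\lambda=2^{-L\alpha}$. By (\ref{eq:incr}), the convex hull property and (\ref{eq:sumG}),
\[
n^{-1/2}|\Pi_{2^L}Sg_t|\le C\Xi\gamma_L/\sqrt n=C\Xi2^{-L/2}G_L\le C\Xi\sqrt\lambda .
\]
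Then (\ref{eq:transfer}) gives $\|(T+\lambda I)^{1/2}g_t\|\le C\Xi\sqrt\lambda$ for all $t$. By the Cauchy--Schwarz inequality,
\[
E^*\sup_t\langle g_t,Z^*\rangle^2\le C\Xi^2\lambda E^*\|(T+\lambda I)^{-1/2}Z^*\|^2=C\Xi^2\lambda N(\lambda)\le C\Xi^2U_L^2 .
\]
Combine this with Step 3 and take expectations. \hfill$\Box$\\

For the lower bound we build the noise and the prior on a common tree.

\begin{lem}\label{lem:tree}
Assume (B1). Let $\sigma_0,\ldots,\sigma_q\ge0$ satisfy $\sum_{i=k}^q\sigma_i\le\delta_k$ for all $k\le q$. Let $m_k\ge1$ be integers and let $0\le\eta_k\le\sigma_k/\sqrt n$. Suppose that
\begin{equation}\label{eq:budget}
\sum_k\frac{\eta_k^2m_k}{s_{m_k}}\le C_1^2,\qquad\sum_k\frac{2^{k/2}\eta_k}{\sqrt{s_{m_k}}}\le C_1 .
\end{equation}
Then, for some Gaussian noise satisfying (B2), every predictor has
\[
R(\hat Y)\ge c\Lambda^2,\qquad\Lambda=\sum_k2^{k/2}\eta_k\sqrt{m_k},
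\]
where $c>0$ depends only on $c_X$ and $C_1$.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:tree}.}

\emph{The noise.} Let $b_k=\lceil2^{2^{k-2}}\rceil$. Split $[0,1]$ into $b_0$ equal intervals, which are the nodes of level $0$. The children of a node of level $k-1$ are obtained by splitting its middle third into $b_k$ equal intervals. Stop at level $q$, whose nodes are the leaves. Level $k$ has $b_0\cdots b_k\le2^{1+2^{k-1}}$ nodes. Their middle thirds have length $\ell_k=3^{-k-1}/(b_0\cdots b_k)$. Thus $h_k/\ell_k\le12\cdot3^k2^{-2^{k-1}}$, which is summable.

For a node $v$, let $\psi_v$ equal $1$ on its middle third, vanish outside its interior, and be linear on the other two thirds. With independent standard normal $\chi_v$, put
\[
\epsilon(t)=c_1\sum_k\sigma_k\sum_{v\ {\rm at\ level}\ k}\chi_v\psi_v(t).
\]
Over a distance $h$, the increment of the inner sum has standard deviation at most $\sqrt2\min(1,h/\ell_k)$. By hypothesis, $\sum_{k:h_k\le h}\sigma_k\le\rho(h)$. If $h_k>h$, concavity gives $\sigma_kh\le\rho(h_k)h\le\rho(h)h_k$. The increment of $\epsilon$ therefore has standard deviation at most $\sqrt2c_1\rho(h)(1+\sum_kh_k/\ell_k)$. Also $\epsilon(0)=0$. So (B2) holds for a small absolute constant $c_1$.

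\emph{The prior.} Let $0<c_2\le c_1$ be chosen later. With independent standard normal $z_{vj}$, put
\[
f_t=\sum_v\psi_v(t)g_v,\qquad g_v=c_2\eta_k\sum_{j\le m_k}z_{vj}s_j^{-1/2}e_j\quad(v\mbox{ at level }k).
\]
Let $F_v$ be the sum of $g_u$ over $v$ and its ancestors. Each $f_t$ is a convex combination of $0$ and the $F_v$.

Let $M_v$ be the conditional expectation of $\|F_w\|$ given the $g_u$ at $v$ and its ancestors, where $w$ is a leaf below or equal to $v$. This does not depend on $w$, and $M_v\ge\|F_v\|$ by Jensen's inequality. Give the nodes of level $0$ a formal parent with value $E\|F_w\|$, which is at most $c_2C_1$ by (\ref{eq:budget}). Given the ancestors of $v$, the difference $M_v-M_{{\rm parent}(v)}$ is a centered Lipschitz function of $(z_{vj})_j$ with constant $c_2\eta_k/\sqrt{s_{m_k}}$. By Gaussian concentration it is subgaussian with this parameter. Taking maxima level by level,
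\begin{equation}\label{eq:priornorm}
E\sup_t\|f_t\|\le c_2C_1+Cc_2\sum_k\frac{2^{k/2}\eta_k}{\sqrt{s_{m_k}}}\le Cc_2C_1 .
\end{equation}

\emph{The posterior.} The responses are functions of the vectors $y_v=Sg_v+c_1\sigma_k\boldsymbol\chi_v\in\mathbb R^n$. We allow the predictor to use all the $y_v$. Fix a level $k$, and let $\zeta_i,\zeta^*\in\mathbb R^{m_k}$ have coordinates $s_j^{-1/2}\langle Z_i,e_j\rangle$ and $s_j^{-1/2}\langle Z^*,e_j\rangle$. Given the design and all the $y_v$, the variables $\langle g_v,Z^*\rangle$ are independent and normal. Since $c_2\eta_k\le c_1\sigma_k/\sqrt n$, their variance at level $k$ is at least $c_2^2\eta_k^2W_k^2$, where
\[
W_k^2=\zeta^{*\top}\Big(I+\frac1n\sum_i\zeta_i\zeta_i^\top\Big)^{-1}\zeta^* .
\]
Jensen's inequality gives $EW_k^2\ge m_k/2$, and (B1) gives $EW_k^4\le E|\zeta^*|^4\le Cm_k^2$. By H\"older's inequality, $EW_k\ge c\sqrt{m_k}$. Hence $W=\sum_k2^{k/2}\eta_kW_k$ satisfies $EW\ge c\Lambda$ and $EW^2\le C\Lambda^2$. The Paley--Zygmund inequality gives $P(W\ge c\Lambda)\ge c$.

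Let $\xi$ be the vector of values of $\langle f_t,Z^*\rangle$ at the midpoints of the leaves, minus its posterior mean. Each coordinate is a sum of independent centered normal variables, one for each node on the path to that leaf. Descend the tree by always choosing the child with the largest variable. Since $\log b_k\ge c2^k$, this shows that the posterior expectation of $\|\xi\|_\infty$ is at least $cc_2W$.

The first two moments of a Gaussian norm are equivalent. So $\|\xi\|_\infty$ is at least half its expectation with probability bounded below by an absolute constant. By Anderson's inequality, shifting $\xi$ by a fixed vector cannot decrease this probability. Thus, under the prior, any predictor has error at least $cc_2\Lambda$ with probability at least $p_0$, where $c,p_0>0$ do not depend on $c_2$.

By (\ref{eq:priornorm}) we can choose $c_2$ so that $P(f\notin\calF)\le p_0/2$. Then $R(\hat Y)\ge(p_0/2)(cc_2\Lambda)^2$. \hfill$\Box$\\

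\noindent\textbf{Proof of Theorem \ref{thm:main}, lower bound.}
Theorem \ref{thm:lower}, applied to a standard normal noise that is constant in $t$, gives $\calM_n(\rho)\ge cn^{1-\alpha}$. Now let $L=L_n+1$, so that $A_L+G_L>U_L$. Since $U_L\asymp U_{L_n}$, it suffices to apply Lemma \ref{lem:tree} once with $\Lambda\ge c\min(G_L,U_L)$ and once with $\Lambda\ge c\min(A_L,U_L)$.

\emph{Fine scales.} Let $\sigma_k=0$ for $k<L$ and $\sigma_k=\delta_k-\delta_{k+1}$ for $L\le k\le q$. Since $\delta_k\to0$, interchanging sums gives
\[
\gamma_L\le(1-2^{-1/2})^{-1}\sum_{k\ge L}2^{k/2}(\delta_k-\delta_{k+1}).
\]
So for large $q$ we have $\gamma_L/4\le\sum_k2^{k/2}\sigma_k\le\gamma_L$. Take $m_k=2^L$ and $\eta_k=x\sigma_k/\sqrt n$, with $x=\min(1,U_L/G_L)$. The second sum in (\ref{eq:budget}) is at most $CxG_L/U_L\le C$. The first sum is at most the square of the second, because $m_k\le2^k$ whenever $\eta_k>0$. Finally, $\Lambda\ge xG_L/4=\min(G_L,U_L)/4$.

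\emph{Coarse scales.} Let $q=L-1$, $\sigma_q=\delta_q$, and $\sigma_k=\delta_k-\delta_{k+1}$ for $k<q$. Put $\tilde a_k=2^{k/2}(\sigma_k/\sqrt n)^\theta$. Since $\theta\kappa\le1$, we have $\delta_k^{\theta\kappa}\le\sum_{i=k}^q\sigma_i^{\theta\kappa}$. Interchanging sums gives $A_L\le C\|\tilde a\|_{\ell_\kappa}$.

Put $A=\min(\|\tilde a\|_{\ell_\kappa},U_L)$. Take $\eta_k=x\sigma_k/\sqrt n$, with $x\in(0,1]$ chosen so that the sequence $2^{k/2}\eta_k^\theta$ has $\ell_\kappa$ norm $A$. Define $r_k\ge0$ by $2^{k/2}\eta_k^\theta=Ar_k^{1+\theta}$. Then $\sum_kr_k^2=1$. Levels with $\eta_k=0$ contribute nothing, and we set $m_k=1$ there. For the other levels let $\bar m_k=(r_k/\eta_k)^{2/(\alpha+1)}$, so that
\begin{equation}\label{eq:ident}
\eta_k\bar m_k^{(\alpha+1)/2}=r_k,\qquad2^{k/2}\eta_k\sqrt{\bar m_k}=Ar_k^2 .
\end{equation}
Dividing these identities gives $2^{k/2}\bar m_k^{-\alpha/2}=Ar_k\le U_L$, that is,
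\[
\bar m_k\ge2^k\,2^{(L-k)(\alpha-1)/\alpha}\ge1 .
\]
Take $m_k=\lfloor\bar m_k\rfloor$. By (B3) and (\ref{eq:ident}), the first sum in (\ref{eq:budget}) is at most $C\sum_kr_k^2=C$. The second is at most $C\sum_kr_k(2^k/\bar m_k)^{1/2}\le C$. Finally, $\Lambda\ge A/\sqrt2\ge c\min(A_L,U_L)$. \hfill$\Box$\\

\noindent\textbf{Proof of Corollary \ref{cor:test}.}
The inequality $A_{L_n}\le U_{L_n}$ follows from the definition of $L_n$ and from $A_0=0$. Suppose $A_\infty<\infty$. From $a_k\le A_\infty$ we get $2^{k/2}\delta_k/\sqrt n\le2^{-k/(2\alpha)}A_\infty^{1/\theta}$. Summing over $k\ge L$ gives $G_L/U_L\le C(A_\infty/U_L)^{1/\theta}$. So (\ref{eq:balance}) holds whenever $U_L$ exceeds a large multiple of $A_\infty$. It fails at $L_n+1$, and hence $U_{L_n}\le CA_\infty$.

Now fix $\rho$. For each fixed $L$ we have $A_L+G_L\to0$ as $n\to\infty$, so $L_n\to\infty$. Put $p=\theta\kappa=2\alpha/(2\alpha+1)$. Then $\kappa/2=1-p/2$, and
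\[
n^{\theta/2}A_L=\Big(\sum_{k<L}2^{k(1-p/2)}\delta_k^p\Big)^{1/\kappa}.
\]
By the two inequalities just proved and (\ref{eq:test}), $U_{L_n}^2=O(n^{-\theta})$ if and only if $I_p(\rho)<\infty$. Theorem \ref{thm:main} states that $\calM_n(\rho)\asymp U_{L_n}^2+n^{1-\alpha}$. Finally, $n^{1-\alpha}=O(n^{-\theta})$ if and only if $\alpha^2-\alpha-1\ge0$. \hfill$\Box$

\end{document}
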